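# HOW EVENLY CAN THE COMPLEMENTARY CONES COVER SPACE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a nondegenerate $n\times n$ matrix $A$, let $N_*(A)$ and $N^*(A)$ be the least and the greatest number of solutions of the linear complementarity problem as its right-hand side ranges over the nonzero vectors. Murty proved that the two can be equal only if both are 1. We determine, up to a constant factor, how close they can be. Every nondegenerate matrix satisfies $N^*(A)\ge 3N_*(A)-2$.

On the other hand, for every $n$ divisible by 3 there are nondegenerate matrices with $N_*(A)=2^{n/3-1}+1$ and $N^*(A)=3\cdot 2^{n/3}-2$. The complementary cones can therefore cover every nonzero vector exponentially many times, evenly to within a factor of six. Over matrices of all orders, the least value of $N^*$ compatible with $N_*\ge k$ lies between $3k-2$ and $12k$.

---

Let $A$ be a real $n\times n$ matrix and let $q\in\mathbb R^n$. A solution of the linear complementarity problem $(q,A)$ is a vector $x$ such that

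$$y=Ax+q,\qquad x\ge0,\qquad y\ge0,\qquad x'y=0. \tag{1}$$

(See [4] for the general theory.) We consider *nondegenerate* matrices, those with no vanishing principal minor. For them the number $N(A,q)$ of solutions is finite, and $N(A,0)=1$. A vector $q$ is called *nondegenerate* if $x+y>0$ at every solution. Following Tamir [12], put

$$N_*(A)=\min_{q\ne0}N(A,q),\qquad N^*(A)=\max_q N(A,q).$$

These are the smallest and largest multiplicities with which the complementary cones of $[I,-A]$ cover the nonzero vectors.

Tamir bounds each quantity in terms of $n$. We ask how they constrain each other. If the cones cover all nonzero vectors at least $k$ times, how nearly uniform can the covering be? That is, what is the size of

$$f(k)=\min\{N^*(A): A\text{ nondegenerate, of any order, with }N_*(A)\ge k\}\,?$$

We show that $3k-2\le f(k)<12k$ for every $k\ge1$, and that $f(k)\le 6k-8$ when $k-1$ is a power of 2. The lower bound comes from a short counting identity. Most of the paper is devoted to the upper bound, which is obtained from matrices whose order is only about $3\log_2 k$.

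The question is suggested by the two results of Murty [11] on which [12] relies. The first is that a constant number of solutions on $\mathbb R^n\setminus\{0\}$ must equal 1, so $f(k)>k$ for $k\ge2$. The second is the example

$$M=\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix}, \tag{2}$$

for which $N_*(M)=2$ and $N^*(M)=4$. Tamir takes the direct sum of $j$ copies of $M$. It has at least $2^j$ solutions at each nondegenerate vector, but it covers very unevenly: $N^*=4^j$, while $N_*$ remains 2. Howe [7] and Morris [10] later constructed complementarity maps of high topological degree. The degree bounds $N(A,q)$ from below at nondegenerate vectors, but it does not bound $N_*$ from below or $N^*$ from above. We know of no earlier family in which $N_*$ is unbounded and $N^*/N_*$ is bounded.

We begin with the lower bound. As in the study of Q-matrices by Kelly and Watson [9] and by Ghorbal and Kozaily [6], we look at a generator of the cones and at its negative. Let $e_1$ be the first unit vector.

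**Lemma 1:** If $A$ is nondegenerate, then for all sufficiently small $\epsilon>0$,

$$N(A,\,e_1+\epsilon Ae_1)=2N(A,e_1)+N(A,-e_1)-2 .$$

*Proof:*

Let $Z$ be the set of vectors $u\ge0$ with $u_1=1$ that satisfy $(Au)_i\ge0$ and $u_i(Au)_i=0$ for all $i\ge2$. It is finite, since its members solve a complementarity problem for a principal submatrix of $A$. Put $\lambda(u)=(Au)_1$. If $\lambda(u)$ were zero, $u$ would be a nonzero solution of $(0,A)$. Hence $Z$ splits into $Z^+$ and $Z^-$ according to the sign of $\lambda$.

Let $x$ solve $(\pm e_1,A)$. If $x_1=0$, then $Ax$ vanishes on the support of $x$, so $x=0$. This vector solves $(e_1,A)$ and does not solve $(-e_1,A)$. The solutions with $x_1>0$ are the vectors $su$ with $u\in Z$, $s>0$ and $s\lambda(u)\pm1=0$. Therefore

$$N(A,e_1)=1+|Z^-|,\qquad N(A,-e_1)=|Z^+| .$$

Now let $q=e_1+\epsilon Ae_1$, where $\epsilon|\lambda(u)|<1$ for all $u\in Z$. Then $y=A(x+\epsilon e_1)+e_1$. The conditions (1) say that $x+\epsilon e_1=su$ for some $u\in Z$, with

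$$s\ge\epsilon,\qquad 1+s\lambda(u)\ge0,$$

and with equality in at least one of the two. Every $u\in Z$ gives the solution $s=\epsilon$, and every $u\in Z^-$ gives the further solution $s=-1/\lambda(u)$. The total is $|Z^+|+2|Z^-|$. ∎

**Theorem 2:** Every nondegenerate matrix satisfies $N^*(A)\ge 3N_*(A)-2$.

*Proof:*

Both $N(A,e_1)$ and $N(A,-e_1)$ are at least $N_*(A)$. Apply Lemma 1. ∎

This contains Murty's theorem, since $k\ge3k-2$ forces $k\le1$. Equality holds for the identity matrix and for $M$.

We turn to the construction. A triangulation of a polygon with $3m$ vertices always has $3m-2$ triangles. If the vertices are coloured cyclically with three colours, at least $m$ of the triangles carry all three colours, by the oriented form of Sperner's lemma. We shall find a matrix whose solutions are the three-coloured cells of a subdivision of such a polygon.

The number of variables will be logarithmic in $m$. For this we use the description of a regular polygon by repeated reflections, due to Ben-Tal and Nemirovski [2] and developed by Kaibel and Pashkovich [8]. It has the further property that each variable divides the vertices of one colour into two equal halves. This is what keeps the number of solutions large at degenerate vectors such as $e_1$.

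Fix $j\ge1$, and put $m=2^j$, $n=3j$ and $\theta_i=2\pi/2^i$. Write $u(\phi)=(\cos\phi,\sin\phi)$. For each *colour* $c\in\{0,1,2\}$ and each $1\le i\le j$, let

$$p^c=u\!\left(\frac{\pi}{m}+\frac{2\pi c}{3}\right),\qquad a^c_i=u\!\left(\theta_i-\frac\pi2+\frac{2\pi c}{3}\right),$$

and let $R^c_i$ be the reflection $v\mapsto v-2\langle a^c_i,v\rangle a^c_i$. For $T=\{i_1<\dots<i_r\}\subseteq\{1,\dots,j\}$ define

$$p^c_T=R^c_{i_1}\cdots R^c_{i_r}\,p^c .$$

The reflection $R^0_i$ sends $u(\phi)$ to $u(\theta_{i-1}-\phi)$. By downward induction on $i$, the points $p^0_T$ with $T\subseteq\{i+1,\dots,j\}$ are distinct, and they are exactly the points $u(\phi)$ with $\phi$ an odd multiple of $\pi/m$ in $(0,\theta_i)$. The other two colours are rotated copies. This has two consequences.

First, $\langle a^0_i,u(\phi)\rangle=\sin(\theta_i-\phi)$ is positive for $0<\phi<\theta_i$ and $i\geq 1$. Hence, for every $T$ and $i$,

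$$\alpha_{T,i}:=2\,\langle a^c_i,\;p^c_{T\cap\{i+1,\dots,j\}}\rangle>0 , \tag{3}$$

and this number does not depend on $c$.

Second, the points of each colour form a regular $m$-gon. Since 3 does not divide $m$, the $3m$ points $p^c_T$ together form a regular $3m$-gon. Around it the colours repeat as $0,1,2$ or as $0,2,1$.

Index the coordinates of $\mathbb R^n$ by $E=\{0,1,2\}\times\{1,\dots,j\}$, and write them as $x^c_i$. Given $x,q\in\mathbb R^n$ and $z\in\mathbb R^2$, define

$$w^c_0=z,\qquad w^c_i=w^c_{i-1}+2x^c_i\,a^c_i,\qquad y^c_i=x^c_i+\langle a^c_i,w^c_{i-1}\rangle+q^c_i . \tag{4}$$

Impose the two equations

$$\langle p^0,w^0_j\rangle=\langle p^1,w^1_j\rangle=\langle p^2,w^2_j\rangle . \tag{5}$$

As $p^0,p^1,p^2$ are not collinear, (5) determines $z$ as a linear function of $x$, namely

$$z=-\frac43\sum_{c,i}\langle a^c_i,p^c\rangle\,x^c_i\,p^c .$$

Substituting in (4) gives $y=Bx+q$. This defines an $n\times n$ matrix $B=B_j$. For $j=1$ we have $a^c_1=p^c$ and $B=M/3$.

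Give the point $v=p^c_T$ the *height*

$$h_v=-\sum_{i\in T}\alpha_{T,i}\,q^c_i .$$

For $S\subseteq E$, write $S_c=\{i:(c,i)\in S\}$.

**Lemma 3:** Suppose (4) holds. Then for every point $v=p^c_T$,

$$\langle p^c,w^c_j\rangle=\langle v,z\rangle+h_v+\sum_{i\notin T}\alpha_{T,i}\,x^c_i+\sum_{i\in T}\alpha_{T,i}\,y^c_i . \tag{6}$$

The matrix $B$ is nondegenerate.

*Proof:*

Drop the superscript $c$. By (4), $w_i$ has the two expressions

$$w_i=w_{i-1}+2x_ia_i=R_iw_{i-1}+2(y_i-q_i)a_i .$$

Put $v_i=p_{T\cap\{i+1,\dots,j\}}$, so that $v_j=p$ and $v_0=v$. If $i\notin T$, then $v_{i-1}=v_i$, and the first expression gives

$$\langle v_i,w_i\rangle=\langle v_{i-1},w_{i-1}\rangle+\alpha_{T,i}x_i .$$

If $i\in T$, then $v_{i-1}=R_iv_i$, and the second gives

$$\langle v_i,w_i\rangle=\langle v_{i-1},w_{i-1}\rangle+\alpha_{T,i}(y_i-q_i).$$

Summing over $i$ proves (6).

Now let $q=0$, and suppose that $x$ vanishes off a set $S\subseteq E$ and that $y=Bx$ vanishes on $S$. By (5) and (6), $z$ has the same inner product with the three points $p^c_{S_c}$. These are distinct points of a circle, so $z=0$. If $w^c_{i-1}=0$, then (4) gives $y^c_i=x^c_i$. One of these two numbers is zero, so $x^c_i=0$ and $w^c_i=0$. By induction $x=0$. Hence every principal submatrix of $B$ is nonsingular. ∎

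To handle degenerate solutions we need subproblems in which some of the complementary choices have been fixed. An *interval* is a family $\Phi=[J,K]=\{S:J\subseteq S\subseteq K\}$, where $J\subseteq K\subseteq E$. The indices in $K\setminus J$ are called *free*, and their number is $\dim\Phi$. We say that $x$ solves $(q,A,\Phi)$ if $y=Ax+q$ satisfies

$$x_e=0\ \ (e\notin K),\qquad y_e=0\ \ (e\in J),\qquad x_e\ge0,\ y_e\ge0,\ x_ey_e=0\ \ (e\in K\setminus J). \tag{7}$$

The choice $\Phi=[\emptyset,E]$ gives (1). To a solution $x$ we attach the family

$$\Phi_x=\{S\in\Phi:\ x\text{ vanishes off }S\text{ and }y\text{ vanishes on }S\}.$$

This is a nonempty subinterval of $\Phi$. Its free indices are those $e\in K\setminus J$ with $x_e=y_e=0$.

For an interval $\Phi$, let $V(\Phi)$ consist of the points $p^c_{S_c}$ with $S\in\Phi$ and $c\in\{0,1,2\}$. If $\Phi$ has $d_c$ free indices of colour $c$, then $V(\Phi)$ has $2^{d_c}$ points of colour $c$.

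Consider a convex polygon whose vertices are among our $3m$ points, traversed counterclockwise. Let $\tau$ be its number of vertices minus 2. Let $\omega$ be the number of its edges leading from colour 0 to colour 1, minus the number leading from colour 1 to colour 0. The boundary is a closed walk, so the colour pairs $(1,2)$ and $(2,0)$ give the same value of $\omega$. Consequently $|\omega|$ is at most the number of vertices of any one colour. In particular, $\omega=0$ if a colour is missing.

Write $\tau(\Phi)$ and $\omega(\Phi)$ for the values on the convex hull of $V(\Phi)$. Some colour has at most a third of the free indices, so

$$\tau(\Phi)\ge1,\qquad |\omega(\Phi)|\le 2^{\lfloor \dim\Phi/3\rfloor}. \tag{8}$$

For the full interval,

$$\tau([\emptyset,E])=3m-2,\qquad |\omega([\emptyset,E])|=m. \tag{9}$$

The heights $h_v$ induce a regular subdivision of the polygon $\operatorname{conv}V(\Phi)$; see [5]. Its *cells* are the projections of the upper facets of the lifted points $(v,h_v)$, $v\in V(\Phi)$. Equivalently, the vertex sets of the cells are the sets of three or more points on which a function $\langle v,z\rangle+h_v$ attains its maximum over $V(\Phi)$. Each cell determines its vector $z$.

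**Lemma 4:** For every $q$ and $\Phi$, the map $x\mapsto\operatorname{conv}V(\Phi_x)$ is a bijection from the solutions of $(q,B,\Phi)$ to the cells that carry all three colours. Moreover, summing over these solutions,

$$\sum_x\omega(\Phi_x)=\omega(\Phi),\qquad \sum_x\tau(\Phi_x)\le\tau(\Phi). \tag{10}$$

*Proof:*

Fix $z$, and disregard (5) for the moment. Once $w^c_{i-1}$ is known, (4) prescribes $y^c_i-x^c_i$, and (7) then determines both numbers. So there is exactly one pair $(x,y)$ satisfying (4) and (7).

Apply (6) to a point $v=p^c_T$ of $V(\Phi)$. By (3) and (7), every term in the two sums is nonnegative. All the terms vanish exactly when $x^c_i=0$ for $i\notin T$ and $y^c_i=0$ for $i\in T$, and this happens for at least one such point. Thus $\langle p^c,w^c_j\rangle$ is the maximum of $\langle v,z\rangle+h_v$ over the points of colour $c$ in $V(\Phi)$.

It follows that (5) holds exactly when the three maxima agree. In that case $x$ solves $(q,B,\Phi)$, and the set of maximizers over all of $V(\Phi)$ is $V(\Phi_x)$. Conversely, each solution $x$ arises in this way from the unique $z$ given by (5). This proves the bijection.

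The quantity $\omega$ is additive over the cells of a subdivision, since each interior edge is traversed once in each direction. So is $\tau$: the angle sum of a polygon is $\pi\tau$, and all vertices of cells are vertices of the large polygon. Cells that miss a colour have $\omega=0$ and $\tau>0$. Discarding them gives (10). ∎

We shall have to perturb $B$, and the description by polygons does not survive a perturbation. The relations (10) do survive. To show this we use the localization argument that underlies the local degree in [4].

**Lemma 5:** Fix $q^0$ and $\Phi$, and let $X$ be the set of solutions of $(q^0,B,\Phi)$. For all $(q,A)$ sufficiently close to $(q^0,B)$, the solution set of $(q,A,\Phi)$ is the disjoint union of the solution sets of the problems $(q,A,\Phi_x)$, $x\in X$. Each solution has the same interval attached to it in the larger problem as in the smaller one.

*Proof:*

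Matrices near $B$ are nondegenerate. For $S\in\Phi$, let $\xi_S(q,A)$ be the unique vector that vanishes off $S$ and whose $y$-vector vanishes on $S$. It depends continuously on $(q,A)$. Every solution of a problem $(q,A,\Psi)$ with $\Psi\subseteq\Phi$ is of the form $\xi_S(q,A)$ with $S\in\Psi$.

Suppose $S$ belongs to no $\Phi_x$. Then $\xi_S(q^0,B)$ strictly violates one of the inequalities in (7). The same is true of $\xi_S(q,A)$, which is therefore not a solution of $(q,A,\Phi)$.

Suppose instead that $S\in\Phi_x$. Then $\xi_S(q,A)$ is close to $x$. The inequalities of (7) that are dropped in passing from $\Phi$ to $\Phi_x$ are the ones that are strict at $x$, and they remain strict at $\xi_S(q,A)$. Hence this vector solves $(q,A,\Phi)$ if and only if it solves $(q,A,\Phi_x)$. The same strict inequalities force its interval to lie inside $\Phi_x$.

The union is disjoint because the finitely many points of $X$ have disjoint neighbourhoods. ∎

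**Lemma 6:** There is a neighbourhood of $B$ in which every matrix $A$ has the following property: for all $q$ and $\Phi$, the solutions of $(q,A,\Phi)$ satisfy (10).

*Proof:*

There are finitely many intervals, so it suffices to find a neighbourhood for each $\Phi=[J,K]$. We use induction on $\dim\Phi$ and consider only nondegenerate $A$.

First we normalize $q$. If $b$ is supported on $J$, replacing $x$ by $x+b$ and $q$ by $q-Ab$ changes neither $y$, nor the conditions (7), nor $\Phi_x$. A suitable $b$ makes $q$ vanish on $J$. The coordinates of $q$ outside $K$ play no role. We may therefore assume that $q$ is supported on $K\setminus J$.

If $q=0$, the only solution is $x=0$. It has $\Phi_x=\Phi$, so (10) holds. This covers the case $\dim\Phi=0$. Otherwise we may scale $q$ to have norm 1.

If the assertion fails for $\Phi$, there is thus a sequence of counterexamples $(q^\nu,A^\nu)$ converging to $(q^0,B)$, where $q^0\ne0$ is supported on $K\setminus J$. Let $x$ solve $(q^0,B,\Phi)$. We claim that $\Phi_x\ne\Phi$. Indeed, $J\in\Phi_x$ implies $x=0$ and $y=q^0$, and then $K\notin\Phi_x$.

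By induction, for large $\nu$ the relations (10) hold for each of the problems $(q^\nu,A^\nu,\Phi_x)$. Add them using Lemma 5. For the solutions $\bar x$ of $(q^\nu,A^\nu,\Phi)$ we obtain, with the help of Lemma 4,

$$\sum_{\bar x}\omega(\Phi_{\bar x})=\sum_x\omega(\Phi_x)=\omega(\Phi),\qquad
\sum_{\bar x}\tau(\Phi_{\bar x})\le\sum_x\tau(\Phi_x)\le\tau(\Phi).$$

This is a contradiction. ∎

The purpose of the perturbation is to limit the total degeneracy of all the solutions at a single $q$. We quote a theorem of Brakensiek, Gopi and Makam [3, Theorem 1.12 with Definitions 1.7 and 1.8], in the case of a generic real matrix. The same inequality appears in Athanasiadis's description of very generic discriminantal arrangements [1].

> For almost every real $n\times 2n$ matrix $W$ the following holds. If $s\ge2$ and $u^1,\dots,u^s$ are distinct vectors with $Wu^1=\dots=Wu^s$, then these vectors have, in total, more than $(s-1)n$ nonzero coordinates.

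**Lemma 7:** For almost every $n\times n$ matrix $A$ and every $q\ne0$, the solutions of $(q,A)$ satisfy

$$\sum_x\#\{e:x_e=y_e=0\}\le n-1 .$$

*Proof:*

The quoted property depends only on the kernel of $W$. It therefore holds for $W=[I,-A]$, for almost every $A$. Each solution gives a vector $u=(y,x)$ with $Wu=q$, and the number of nonzero coordinates of $u$ is $n-\#\{e:x_e=y_e=0\}$. If there are $s\ge2$ solutions, the sum in the lemma is less than $sn-(s-1)n=n$. If there is just one, it suffices to note that $u\ne0$. ∎

**Theorem 8:** Let $j\ge1$ and $n=3j$. Almost every matrix $A$ in a sufficiently small neighbourhood of $B_j$ is nondegenerate and satisfies

$$N_*(A)=2^{j-1}+1,\qquad N^*(A)=3\cdot2^j-2 .$$

For these matrices, $2^j\le N(A,q)\le 3\cdot2^j-2$ at every nondegenerate vector $q$.

*Proof:*

Let $A$ be nondegenerate and satisfy Lemmas 6 and 7, and take $\Phi=[\emptyset,E]$. By (8), (9) and (10), for every $q$,

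$$N(A,q)\le\sum_x\tau(\Phi_x)\le3m-2 .$$

Put $r_x=\lfloor\dim\Phi_x/3\rfloor$. The same relations give

$$m\le\sum_x|\omega(\Phi_x)|\le N(A,q)+\sum_x(2^{r_x}-1). \tag{11}$$

If $q$ is nondegenerate, every $r_x$ is zero, so $N(A,q)\ge m$.

For an arbitrary $q\ne0$, Lemma 7 gives $\sum_x\dim\Phi_x\le3j-1$, and hence $\sum_xr_x\le j-1$. Since

$$(2^r-1)+(2^s-1)\le2^{r+s}-1\qquad\text{for } r,s\ge0,$$

the last sum in (11) is at most $2^{j-1}-1$. Therefore $N(A,q)\ge m/2+1$.

It remains to show that the bounds $m/2+1$ and $3m-2$ are attained when $A$ is close enough to $B$. Note that a problem whose interval has dimension zero has exactly one solution.

Let $q$ be the unit vector of the index $(0,j)$. Half of the points of colour 0 have negative height, and all other points have height zero. The subdivision consists of the convex hull of the points of height zero, together with $m/2$ triangles, each formed by a lowered point and its two neighbours. Thus $(q,B)$ has $m/2$ solutions with intervals of dimension zero. It also has the solution $x=0$, whose interval is $[\emptyset,K]$ with $K=E\setminus\{(0,j)\}$. Since $q$ vanishes on $K$, the problem $(q,A,[\emptyset,K])$ has exactly one solution. Lemma 5 gives $N(A,q)=m/2+1$.

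Next let $q^c_i=-\langle a^c_i,p^0\rangle$. From $p^c_T-p^c=-\sum_{i\in T}\alpha_{T,i}a^c_i$, a point $v$ of colour $c$ has height

$$h_v=\langle p^c,p^0\rangle-\langle v,p^0\rangle .$$

The linear term does not affect the subdivision. In effect, colour 0 has height $1$ and the other colours have height $-1/2$. Now add a large constant to every $q^0_i$, that is, to the coordinates of colour 0. This lowers all points of colour 0 except $p^0$, as far as we like.

The resulting subdivision has $2m-1$ triangles joining $p^0$ to consecutive points of colours 1 and 2. It has $m-1$ further triangles, each formed by a lowered point and its two neighbours. All $3m-2$ triangles carry three colours. By Lemmas 4 and 5, $N(A,q)=3m-2$. ∎

**Corollary 9:** For every $k\ge1$,

$$3k-2\le f(k)<12k .$$

If $k=2^r+1$ for an integer $r\ge0$, then $f(k)\le6k-8$.

*Proof:*

The lower bound is Theorem 2. For $k=2^r+1$, apply Theorem 8 with $j=r+1$. For general $k$, take the least $j\ge1$ with $2^{j-1}+1\ge k$. Then $2^{j-1}<2k$, so $f(k)\le3\cdot2^j-2<12k$. ∎

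The matrices of Theorem 8 have the same order as the $j$-fold direct sum of $M$, and they keep its guarantee of $2^j$ solutions at nondegenerate vectors. They raise the minimum over all nonzero vectors from $2$ to $2^{j-1}+1$, and they lower the maximum from $4^j$ to $3\cdot2^j-2$.

Finally, we note two points that remain open. Corollary 9 gives $f(1)=1$, $f(2)=4$ and the order of growth of $f$, but it places $\liminf f(k)/k$ only in the interval $[3,6]$. Also, Theorem 2 makes essential use of the degenerate vector $e_1$. If the minimum is taken over nondegenerate vectors alone, Theorem 8 gives a ratio below 3 at arbitrarily high multiplicity, and we do not know whether that ratio can approach 1 as the multiplicity grows.

**References**

[1] C. A. Athanasiadis, "The largest intersection lattice of a discriminantal arrangement," *Beiträge Algebra Geom.* 40 (1999), 283–289.

[2] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.* 26 (2001), 193–205.

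[3] J. Brakensiek, S. Gopi and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," *Proc. 55th ACM Symposium on Theory of Computing* (2023). Numbering as in arXiv:2206.05256.

[4] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[5] J. A. De Loera, J. Rambau and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, 2010.

[6] K. Ghorbal and C. Kozaily, "On covering Euclidean space with Q-arrangements of cones," arXiv:2203.12333.

[7] R. Howe, "On a class of linear complementarity problems of variable degree," in *Homotopy Methods and Global Convergence*, Plenum Press, 1983.

[8] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," in *Integer Programming and Combinatorial Optimization*, Springer, 2011.

[9] L. M. Kelly and L. T. Watson, "Q-matrices and spherical geometry," *Linear Algebra Appl.* 25 (1979), 175–189.

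[10] W. D. Morris, Jr., "On the maximum degree of an LCP map," *Math. Oper. Res.* 15 (1990), 423–429.

[11] K. G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones," *Linear Algebra Appl.* 5 (1972), 65–108.

[12] A. Tamir, "On the number of solutions to the linear complementarity problem," Discussion Paper No. 162, revised July 1975.
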